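# Worst-Case Active Object Localization Is Polynomial under Small Slip and Superpolynomial under 3D Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exactly localizing a known pattern in an arbitrary scene on a grid of side $n$. Each sensor move suffers an independent translational error, and the sensor can be recalibrated only outside the search region.

Suppose first that the errors act along the direction of travel, with known mean and exponential tails. If they are rarer than a fixed threshold, or the field of view exceeds a fixed constant, we recover every scene exactly with high probability. The cost is $\tilde O(n^2)$ actions on a line and $\tilde O(n^4)$ in a cube. This covers the deletion channel with a small constant deletion probability, where a one-way sensor is known to need $n^{\Omega(\log\log n)}$ passes.

Suppose instead that all three coordinates drift as lazy random walks, at any fixed rate, and that the field of view is fixed. We construct an extended target and two obstacle-free scenes for which every policy needs $n^{\Omega(\log\log n)}$ actions to tell which half of the cube contains the target. This holds with perfect recognition and unlimited computation. Targets that fit in one view remain localizable at polynomial cost.

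## 1. Introduction

Navigators have long estimated their position from the distance run and corrected it whenever a known landmark came into sight. An active vision system [2, 4] in an unfamiliar scene has no chart. It needs landmarks to correct its position, and it needs its position to assemble its views into landmarks.

Andreopoulos and Tsotsos [3] asked how imperfect dead-reckoning and imperfect recognition affect object localization. Following Ye and Tsotsos [18], they proved that view selection is NP-Hard. They also showed that dead-reckoning errors can make the fusion of several views harmful, and suggested a multiscale remedy. This leaves open whether *any* method can overcome accumulating errors in every scene at a reasonable sensing cost.

Related work obtains guarantees by assuming exact motion [10], a supply of distinguishable landmarks [5], or a random scene [14]. The closest worst-case theory is trace reconstruction [6], in which a sensor repeatedly crosses a string in one direction and skips symbols at random. Quasipolynomially many passes suffice [7, 16], and the lower bound has risen from $\tilde\Omega(n^{3/2})$ [8] to $n^{\Omega(\log\log n)}$ for every fixed deletion probability [15]. These lower bounds do not apply to a sensor that steers itself.

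We show that for such a sensor the answer depends on the direction of the errors:

- **Slip along the direction of travel.** Below a constant noise threshold, every scene can be recovered at polynomial cost (Theorem 1). In particular, letting the sensor turn back makes low-noise worst-case trace reconstruction polynomial.
- **Drift in three dimensions.** However small the drift, some extended targets require superpolynomial cost (Theorem 2). Targets that fit in one view do not (Theorem 3).

Several ingredients are borrowed. Aperiodic windows serve as separated markers in [9, 17], and building reliability through a hierarchy of scales follows Gács [12]. Defects are hidden in periodic padding in [8, 13], repeated squaring of the scale appears in [7], and the cancellation we use is Prouhet's [1]. Theorem 2 has the same rate as [15]. Its proof does not use that result, but we claim no priority for recursive constructions of look-alike strings. Its contribution is a bound against all adaptive policies in open space.

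## 2. Problem Formulation

**Definition 1. (Scene)** The search space is $\Omega=\{1,\dots,n\}^d$, with $d\in\{1,3\}$. A scene $x$ assigns an arbitrary label to each cell of $\Omega$. Each cell of $\mathbb Z^d\setminus\Omega$ carries a special label displaying its coordinates. Distances are in the maximum norm.

**Definition 2. (Policy)** The sensor starts at a known cell outside $\Omega$. A policy adaptively chooses among three kinds of action:

1. A *look* returns the labels within distance $F\ge0$ of the sensor. It is correct with probability at least $2/3$ given the past, and it does not displace the sensor.
2. A *move* commands a unit step $\pm e_j$.
3. A *reset* places the sensor at a chosen cell outside $\Omega$.

The cost of a policy is the maximum number of actions it takes.

**Definition 3. (Localization)** A target is a known labelled box of cells. An instance is a translate of it inside $\Omega$ that agrees with the scene. To localize the target is to output the exact position of an instance.

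**Assumption 1.** As in [3], the scene of a localization problem contains exactly one instance.

**Definition 4. (Slip)** The move $\pm e_j$ displaces the sensor by $\pm\xi e_j$, where $\xi$ is a fresh copy of an integer random variable with known mean $\mu$. The slip has *scale* $\Lambda\ge1$ if $\mu\ge1/\Lambda$ and $E e^{|\xi|/\Lambda}\le2$.

**Definition 5. (Drift)** Here $d=3$, and the move $\pm e_j$ displaces the sensor by $\pm e_j+\zeta$. The coordinates of $\zeta$ are fresh and independent. Each equals $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, where $0<\varepsilon\le1/4$.

Throughout, $n\ge2$ and $0<\delta\le1/3$. In a policy of cost $T$, majority votes over $O(\log(T/\delta))$ repetitions make all looks correct with probability $1-\delta/2$. We therefore assume perfect looks in the proofs. The letters $C$ and $\gamma$ denote positive constants that may change from line to line and depend only on the fixed model parameters.

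## 3. Localization under Small Slip Is Polynomial

**Theorem 1. (Exact Recovery)**

(i) *For every $\Lambda$ there are $\varepsilon_0>0$ and $F_0$ with the following property. Suppose the slip has scale $\Lambda$, and either $P(\xi\ne1)\le\varepsilon_0$ or $F\ge F_0$. Then there is a policy of cost $O_\Lambda(n^{d+1}\log^{O(1)}(n/\delta))$ that, in every scene, outputs the entire scene with probability at least $1-\delta$. In particular, it localizes every target.*

(ii) *Let $d=1$. Fix $F$ and a slip law of finite scale that gives positive probability to two consecutive integers. Localizing a one-cell target with probability $2/3$ in every scene costs $\Omega(n^2)$.*

To compare with trace reconstruction, take $d=1$, $F=0$ and $P(\xi=j)=(1-\eta)\eta^{j-1}$ for $j\ge1$. A rightward pass from cell $0$ is a deletion trace with deletion probability $\eta$. By [15], for each fixed $\eta\in(0,1)$, recovering every binary scene with fixed positive probability requires $n^{\Omega(\log\log n)}$ such traces. For small $\eta$, Theorem 1 shows that the cost with both directions available is $\tilde\Theta(n^2)$.

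For the proof, consider any labelling $x$ of $\mathbb Z$, and write $x[u,v]$ for its restriction to $[u,v]$. Constants in the proof of (i) depend only on $\Lambda$.

The *odometer* changes by $\pm\mu$ with each move. A move's *error* is its true displacement minus this change. To *travel* by $u$ is to make $|u|/\mu$ moves, rounded to the nearest integer, in the direction of $u$.

Suppose at most $t$ moves are selected, each before its error is drawn. By the martingale Bernstein inequality, the partial sums of their errors stay within $\lambda$ of zero, except with probability

$$2\exp(-\gamma\min\{\lambda^2/t,\lambda\}).\tag{1}$$

Below, $r\ge r_0$ is an even integer, $r_0=r_0(\Lambda)$ is large and even, $a=r/100$, and $p_r=\exp(-r^{1/20})$.

**Definition 6. (Landmark)** A position $i$ is an *$r$-landmark* if its *signature* $x[i-r,i+r]$ has no period of length at most $r$.

**Definition 7. (Reader)** An *$r$-reader* is a procedure of at most $r^3$ moves and looks that outputs a word. For every labelling and starting position $z$, there must be an integer random variable $c$, the *centre*, which is determined by the run and satisfies $|c-z|\le a$ and:

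- (R1) With probability at least $1-p_r$, the output is $x[c-4r,c+4r]$ and the sensor ends within $a$ of $z$.
- (R2) If an $r$-landmark lies within $r$ of $z$, then $|Ec-z|\le 1/10-1/r$.

The policy does not know $c$. A correct read does reveal the landmarks in $[c-3r,c+3r]$, with their signatures and their offsets from $c$.

**Definition 8. (Round)** The policy is either *searching*, or *holding* a landmark whose signature it has stored. A *rightward round* runs the reader and continues as follows.

- If holding, it identifies the landmark $i$ within $4a$ of $c$ that has the stored signature, and inspects $(i,c+3r]$. If there is no unique such landmark, it abandons the current task.
- If searching, it inspects $[c,c+3r]$.

If the inspected interval contains a landmark, the policy travels by the offset from $c$ of the leftmost one, and holds it. Otherwise it travels by $2r$ and is then searching.

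Leftward rounds are symmetric. A *stationary round* reads, identifies $i$, and travels by $i-c$.

A round is *faulty* if the event in (R1) fails or its travel misses the intended displacement by more than $a$. By (1), this has conditional probability at most $2p_r$. Lemma 2 below shows that fault-free rounds visit the landmarks in order and end within $3a$ of any landmark they hold.

Rounds also measure positions. Let the odometer be zeroed at $z$. Suppose a round begins at $z'$, holding $i$, with accumulated error $e$. The policy can compute

$$Y=(\text{odometer at the start of the round})+(i-c)=(i-z)-e-(c-z').\tag{2}$$

We will use the following **averaging bound**. Consider $m$ measurements whose terms $e$ are accumulated over disjoint sets of at most $t$ moves, where $t\ge r^2$. Stop all sums at the first faulty round. Except with probability $4\exp(-\gamma m/t)$,

$$\Big|\sum e\Big|\le m/10,\qquad \Big|\sum(c-z')\Big|\le 3m/20.\tag{3}$$

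The first inequality follows from (1). The second follows from (R2), the bound $|c-z'|\le a$, and Azuma's inequality.

*Proof of Theorem 1(i).* There is an $r_0$-reader with $c=z$. If $F\ge F_0:=4r_0$, it is a single look. Otherwise, make $4r_0$ moves left, $8r_0$ moves right while looking, and $4r_0$ moves left. This fails with probability at most $16r_0\varepsilon_0$, so we set $\varepsilon_0=p_{r_0}/(16r_0)$.

By Lemma 3 below, there is an $r$-reader for each $r=r_0^{100^k}$. Take the least such $r\ge\log^{40}(n/\delta)$. It is polylogarithmic in $n/\delta$.

Let $d=1$. Cells $0$ and $n+1$ are landmarks, recognizable by their labels. A *pass* resets to $0$, identifies that landmark by its label, and performs rightward rounds until it holds $n+1$. We allow it $n+1$ rounds, which suffice by Lemma 2.

Make $m=nr^4$ passes, each of at most $t=2(n+1)r^3$ moves. If no round is faulty, every pass lists the same landmarks. Averaging (2) and rounding then gives their exact positions, by (3). By Lemma 1, positions and signatures determine the scene.

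The cost is $O(n^2r^7)$, and the failure probability is at most

$$2(n+1)nr^4p_r+4ne^{-\gamma r}\le\delta/(2n^2).$$

For $d=3$, apply this to each of the $n^2$ lines parallel to $e_1$. ∎

*Proof of Theorem 1(ii).* We adapt the single-mark example of [6]. The scene is blank except for a mark at $p+\theta$, where $p=\lfloor n/2\rfloor$ and $\theta\in\{0,1\}$. Fix the random choices of a policy of cost $T\le n^2$.

Divide the moves into epochs of $t=\lfloor n/(300\Lambda)\rfloor$ moves, starting afresh after each reset. Except with probability $O(Te^{-\gamma n})$, the sensor stays within $n/100$ of its starting point in every epoch. We disregard this event.

At the start of an epoch, reveal $y=z-\theta b$, where $z$ is the true position. Here $b=1$ if the preceding epoch since the last reset began with $|y-p|\le n/4$, and $b=0$ otherwise.

If $|y-p|\le n/8$, then $b=1$ in this epoch and the next, and no outside cell is seen. If $|y-p|\ge3n/8$, then $b=0$ in both, and the mark is not seen. In either case the views and the next $y$ have the same law for both values of $\theta$.

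In any other epoch only blanks are seen, so the commands are determined in advance. The two laws of the next $y$ are then the same signed sum of $t$ slips, up to a shift by at most one.

With constant probability, each slip is a constant plus a fair bit. A sum of $k$ fair bits and its unit shift have Hellinger affinity $1-O(1/k)$. By concavity of the affinity, our two laws have affinity at least $1-C/t$.

At most $T/t$ epochs are completed, so the full records have affinity at least $(1-C/t)^{T/t}-o(1)$. Success with probability $2/3$ requires $T=\Omega(t^2)$. ∎

**Lemma 1.** *Distinct $r$-landmarks with equal signatures are more than $r$ apart. If $[u,v]$ contains no $r$-landmark, then $x[u-r,v+r]$ has a period at most $r$ and is determined by any $2r$ consecutive symbols of it. If an interval contains a landmark, the positions and signatures of its landmarks determine $x$ on it.*

*Proof.* Equal signatures at distance $p\le r$ would have period $p$.

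By the Fine–Wilf theorem [11], two sequences with periods $p,p'$ that agree on $p+p'$ consecutive terms are equal. A word of length $2r$ therefore has at most one extension to $\mathbb Z$ with period at most $r$.

The windows at adjacent positions share $2r$ symbols. Hence consecutive non-landmarks have the same extension, and the signature of an adjacent landmark determines it. ∎

**Lemma 2.** *Fault-free rightward rounds survey an interval whose right end advances by between $1$ and $4r$ cells per round. They hold each of its landmarks in order, ending within $3a$ of the landmark held. Fault-free leftward rounds retrace this list, whether they begin holding or searching.*

*Proof.* A correct read ends within $2a$ of $c$, so the travel ends within $3a$ of the chosen landmark. The next centre is within $4a$ of that landmark, and Lemma 1 makes its identification unique.

Define the right end as the landmark held, or as $c+3r$ after a round that finds none. After such a round, the next centre lies within $4a$ of $c+2r$. It is thus beyond the last landmark held and inside the surveyed interval. So no landmark is skipped or repeated, and a leftward search first meets the last landmark held. The bounds on the advance follow from the same inequalities. ∎

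**Lemma 3.** *If there is an $r$-reader with $r\ge r_0$, there is an $R$-reader with $R=r^{100}$.*

*Proof.* Measuring a window of length $R$ by averaging takes more than $R^2$ moves, after which the odometer alone cannot find the window again. We split the work into short trips and limit the damage that a fault can do in each. Put

$$t=r^{105},\qquad D=r^{60},\qquad m=r^{120},\qquad N=r^{10}.$$

Unless stated otherwise, landmarks are $r$-landmarks.

**The procedure.** An *attempt* zeroes the odometer and has three stages.

1. Travel by $-7R$ and perform $14R$ rightward rounds, initially searching. Let $i_0<\dots<i_h$ be the landmarks held. If there are none, skip Stage 2. Otherwise return to $i_0$ by leftward rounds, counting landmarks.
2. Perform $m$ *sweeps*. A sweep begins with a stationary round using the signature of $i_0$, then goes $h$ landmarks right and $h$ landmarks left. It records the measurement $Y_l$ of (2) from the first round that begins at $i_l$.
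3. Travel back by the odometer displacement of Stage 1.

Stage 1 and each sweep are limited to $200Rr$ rounds, and so to $t$ actions. If this limit is reached or an identification fails, the attempt is abandoned.

After every sweep, finished or not, we apply a *guard*. If the sweep changed the odometer by more than $2D$, travel back by that change and abandon the attempt. Abandoned attempts still perform Stage 3.

An attempt that is not abandoned proposes a window of radius $5R$ as follows.

- If it found landmarks, it estimates each $i_l-i_0$ by rounding the average of $Y_l-Y_0$. It also rounds the first sweep's $Y_0$ randomly to an integer $Y_0+\omega$, where $|\omega|<1$ and $\omega$ has conditional mean zero. Using Lemma 1, it proposes the window centred at $i_0-(Y_0+\omega)$.
- If it found none, it uses periodic extension to propose the window centred $7R$ to the right of its first read's centre.

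If its data are inconsistent, it proposes nothing.

The $R$-reader makes $N$ attempts. It outputs the central $8R+1$ symbols of the first proposal for which those symbols occur in more than $N/2$ proposals, within $20DN$ of the middle. If there is no such proposal, its output is arbitrary. The numbers of actions and rounds are at most $2N(m+2)t\le R^3$.

**A good event.** Let $\mathcal E$ be the event that the following three conditions hold.

- (a) The error accumulated over every stretch of at most $2t$ consecutive moves is at most $D$ in absolute value.
- (b) Fewer than $N/2$ rounds are faulty.
- (c) Every fault-free attempt that completes Stage 2 estimates all $i_l-i_0$ correctly.

By (1), condition (a) fails with probability at most $2R^3e^{-\gamma r^{15}}$. Condition (b) fails with probability at most $(2p_rR^3)^{N/2}\le e^{-N}$.

For (c), the error in $Y_l-Y_0$ consists of the odometer error within one sweep and two centre terms. By (3), its average has absolute value at most $1/10+2(3/20)<1/2$, except with probability $8e^{-\gamma r^{15}}$. There are at most $14RN$ such averages.

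Altogether, $P(\mathcal E)\ge1-e^{-r^5}=1-p_R$.

**Displacement on $\mathcal E$.** Stages 1 and 3 together displace the sensor by at most $2D$. Any sweep, with its guard, displaces it by at most $3D$.

Consider a finished fault-free sweep, possibly occurring after earlier faults. Its first round identifies a true landmark $i$ with the required signature, within $5a$ of the starting position. By Lemma 2, the sweep ends within $3a$ of that same $i$, and by (a) it does not trigger the guard. If the next sweep is fault-free, it identifies $i$ again. Thus an entire run of finished fault-free sweeps displaces the sensor by at most $8a$.

An attempt with $f$ faulty rounds has at most $f+1$ such runs and at most $f+1$ other sweeps. Its displacement is therefore at most $6D(f+1)$. By (b), all attempts begin and end within $9DN$ of the reader's starting position $z$.

**Property (R1).** On $\mathcal E$, consider a fault-free attempt starting at $z_1$. By Lemma 2, its surveyed interval contains $[z_1-6R,z_1+6R]$ and has length at most $56Rr$. The attempt is therefore not abandoned.

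By (a) and (2), its centre is within $2D$ of $z_1$, and hence within $10DN$ of $z$. By (c) and Lemma 1, its proposal is correct.

More than $N/2$ attempts are fault-free, so each of them passes the selection test. Conversely, any word passing the test occurs in a correct proposal. The output is therefore a true window centred within $30DN\le R/100$ of $z$.

On $\mathcal E$, let $c^*$ be such a centre, choosing the first attempt's centre whenever that attempt is fault-free. Off $\mathcal E$, put $c^*=z$. This proves (R1).

**Property (R2).** Suppose an $R$-landmark lies within $R$ of $z$. By Lemma 1, an $r$-landmark lies within $2R$ of $z$. If $\mathcal E$ holds and the first attempt is fault-free, then that attempt reaches Stage 2, and (2) gives

$$c^*-z=V:=e+(c-z')-\omega.$$

Here $e$ is the error at the end of Stage 1, and $c,z'$ belong to the next read.

Define $V$ on all outcomes by setting $c-z'=0$ if Stage 1 had a fault or found no landmark, and $\omega=0$ if no rounding occurs. Optional stopping gives $Ee=0$ and $Ee^2\le Ct$. With (R2) for the $r$-reader, this yields $|EV|\le1/10-1/r$ and $EV^2\le R^2$.

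The identity $c^*-z=V$ fails with probability at most $3R^3p_r$. By Cauchy–Schwarz,

$$|Ec^*-z|\le\frac1{10}-\frac1r+2R\sqrt{3R^3p_r}\le\frac1{10}-\frac1R.\qquad∎$$

## 4. Single-View vs. Multiple-View Targets under Drift

We state the results for drift in Sec. 4.1 and prove them in Secs. 4.2 and 4.3.

### 4.1. Definitions and Discussion

**Theorem 2. (Multiple-View Targets)** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon$ and $F$ in the drift model, and let $n$ be sufficiently large. There are a target and two binary scenes, each containing exactly one instance, whose instances are $2\lfloor n/4\rfloor$ apart. For every policy of cost at most $n^{c_0\log\log n}$, even with perfect looks, the laws of its observations in the two scenes have total variation distance at most $1/n$.*

**Theorem 3. (Single-View Targets)** *In the drift model with $n$ sufficiently large, any target that fits in one view and occurs exactly once can be localized with probability $1-\delta$ at cost $n^5\log^{O(1)}(n/\delta)$.*

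The hard scenes consist of isolated marks on one line. A blind flight of $t$ moves lands on that line with probability $O(1/t)$, so a policy can link only a limited number of sightings. We build two arrangements that look alike to every such chain of sightings.

For a large integer $J$, put

$$\rho=s_0=2^{J^4},\qquad s_{j+1}=\lceil s_j^{2+1/J}\rceil,\qquad q=4J^2,\qquad K=J^22^J.$$

Let $E$ and $O$ be the sets of integers in $[0,2^q)$ with even and odd binary digit sum, respectively.

**Definition 9. (Blocks)** Let $A_0=\{0\}$ and $B_0=\emptyset$. For $j<J$, the *background* is

$$Y_j=\bigcup_{|p|\le s_{j+1}/(20s_j)}(ps_j+A_j).$$

Obtain $A_{j+1}$ from $Y_j$ by replacing $A_j$ with $B_j$ at the indices $p\in E$. Obtain $B_{j+1}$ by doing so at the indices $p\in O$.

By induction, $A_j$ and $B_j$ are distinct subsets of $[-s_j/10,s_j/10]$, and the points of each are at least $\rho$ apart. For $j\ge1$, they have the same least element and the same greatest element.

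Let $g_t$ be the law of one coordinate of the drift accumulated in $t$ moves. It is symmetric and unimodal, with $\max g_t\le Ct^{-1/2}$. We identify a distribution with its convolution operator, and a set with multiplication by its indicator. These operators are contractions on $\ell^1(\mathbb Z)$ and $\ell^\infty(\mathbb Z)$. Put $G_j=g_{\lfloor s_j/300\rfloor}$.

**Definition 10. (Hops and Chains)** A *hop of duration $t\ge0$* is a distribution $g_t*\nu$ supported in $[-2t-\rho/2,\,2t+\rho/2]$, where $\nu$ is a probability distribution. It is *$j$-short* if $t<s_j/100$. A *chain* is a map from sets to operators of the form

$$H(X)=Xk_1Xk_2\cdots k_{m-1}X,$$

where $1\le m\le K$ and the $k_l$ are hops.

### 4.2. Proof of Theorem 2

**The scenes.** We have $2^JJ^4\le\log_2s_J\le2^{J+1}J^4$. Choose the largest $J$ for which $10s_J\le n$. For large $n$, this gives $s_J\ge n^{1/5}$ and $J\ge\frac12\log_2\log_2n$. Put

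$$\kappa=s_J^{-J/10}\le n^{-J/50},\qquad T=\lfloor n^{J/1000}\rfloor,\qquad L=\lfloor n/4\rfloor.$$

Let $o$ be a central cell of $\Omega$. The two scenes are blank except for marks at $o+ie_1$, with $i$ in

$$X=(A_J-L)\cup(B_J+L)\qquad\text{or}\qquad X'=(B_J-L)\cup(A_J+L).$$

All marks are at least $n/5$ from the outside.

The target is the row of cells indexed by $[-s_J/10,s_J/10]$, marked at $A_J$. An instance meets exactly one block and must be aligned with it, since the extreme marks must match. As $A_J\ne B_J$, each scene has exactly one instance.

**Trials.** Fix the random choices of a policy of cost at most $T-2n$, and grant it a free look after every move. Call a cell *exposed* if an outside cell is visible from it. At an exposed cell the position is known.

Before each reset, and before stopping, let the sensor move in direction $e_1$ until it is exposed. This takes at most $2n$ moves, except with probability $e^{-\gamma n}$.

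The run now consists of at most $T$ *trials*, each leading from an exposed cell to the next exposed cell visited. Each has at most $T$ moves, except with probability $e^{-\gamma n}$. We couple the two scenes one trial at a time, so it suffices to compare a single trial with a given start and a deterministic policy.

An *encounter* begins when a mark enters the view and ends when the distance from that mark first reaches $\rho/4$. During an encounter, we tell the policy its exact displacement from the mark. No other mark or outside cell is visible. The remainder of the trial consists of blind *flights*.

The *record* $\omega$ of a trial lists the flight durations, the encounter paths relative to their marks, and the final cell. It determines all observations and commands. Let $w(\omega)$ be the product of the transition probabilities within the encounters. This factor does not depend on the scene.

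**Expanding the likelihood.** Fix a record with at most $T$ moves. Its probability is $w(\omega)$ times a sum, over the identities of the marks encountered, of products of flight probabilities. Each flight must avoid marks and exposed cells at all intermediate times.

Let $\tau=\lfloor\rho/20\rfloor$. A sighting of a mark is *fresh* if that mark was out of view during the preceding $\tau$ steps. A move changes each coordinate by at most $2$. Therefore every sighting in a flight occurs more than $\tau$ steps after the flight starts, and fresh sightings are more than $\tau$ steps apart.

The first sighting in a flight is always fresh. We may thus require every sighting that ends a flight to be fresh, and write

$$\mathbf 1[\text{no intermediate sighting}]=\prod_{\text{intermediate }u}\big(1-\mathbf 1[\text{fresh sighting at time }u]\big).$$

Expanding these products gives

$$P_X(\omega)=w(\omega)\sum_\alpha\pm M_X(\omega,\alpha).$$

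Here $\alpha$ specifies the times and offsets of the additional sightings, and the sign depends only on $\alpha$.

Suppose a term has $m$ sightings, real or additional. Terms with $m=0$ are equal in the two scenes. For $m\ge1$, the Markov property gives

$$M_X=\sum_{i_1,\dots,i_m\in X}\varphi(i_1)\,k_1(i_1,i_2)\cdots k_{m-1}(i_{m-1},i_m)\,\psi(i_m).\tag{4}$$

The factors describe *legs* of durations $t_0,\dots,t_m$. An internal factor $k_l(i,i')$ is the probability that the prescribed $t_l>\tau$ commands lead from a prescribed offset at $o+ie_1$ to a fresh sighting of $o+i'e_1$ at a prescribed offset, without exposure. The factors $\varphi$ and $\psi$ describe the first and last legs in the same way. None of these functions depends on $X$.

**Three properties of the legs.** Call a leg *short* if $t-\tau<s_J/100$, and *long* otherwise. In a nonzero term, the first and last legs are long. We need only indices $|i|\le n/4+n/100$.

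(a) We have $\sum_i\varphi(i)\le1$ and $\psi\le1$. The two transverse coordinates of an internal leg take their prescribed values with probability at most $C/t$. By unimodality and the separation of the marks,

$$\sum_{i'\in X}k(i,i')\le\chi(t):=Ct^{-1}(t^{-1/2}+\rho^{-1}).$$

The same bound holds for $X'$.

(b) A short leg is a $J$-short hop multiplied by a scalar in $[0,C/t]$.

Indeed, it cannot reach an exposed cell, so its kernel depends only on $i'-i$. Given the endpoint, freshness depends only on the last $\tau$ increments. The first-coordinate errors of the other $t-\tau$ moves therefore supply a factor $g_{t-\tau}$. Finally,

$$|i'-i|\le2t+\rho/4+2+F\le2(t-\tau)+\rho/2.$$

(c) As a function of its destination index, a long leg is $G_J$ applied to a subprobability vector. As a function of its source index, it is $G_J$ applied to a substochastic kernel.

For the first statement, use the first-coordinate errors in the $\lfloor s_J/300\rfloor$ moves just before the last $\tau$ moves. For the second, use those in the first $\lfloor s_J/300\rfloor$ moves. In each case the sensor is too close to the relevant end of the leg to be exposed, and these increments do not enter the freshness condition.

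**Comparing the scenes.** Let $m\le K$. Cut (4) at its long legs into segments, and replace $X$ by $X'$ in one segment at a time.

By (b), each segment is a multiple of a chain $H$ of $J$-short hops. Such hops cannot join the two blocks, so Lemma 4 below gives

$$\|G_J(H(X)-H(X'))G_J\|_{\infty\to1}\le2\kappa.$$

By (c), the two adjacent long legs supply the factors $G_J$. By (a) and (b), every other internal leg contributes at most $C/t_l$. Since the adjacent legs have duration at most $T$,

$$|M_X-M_{X'}|\le2m\kappa T^2\prod_{l=1}^{m-1}\frac C{t_l}.\tag{5}$$

For $m>K$, we use only (a):

$$|M_X-M_{X'}|\le\prod_{l=1}^{m-1}\chi(t_l).\tag{6}$$

Both bounds are uniform in the commands, which is why they apply to adaptive policies.

Now sum over $\omega$ and $\alpha$. There are at most $(5T)^3$ final cells and $T^2$ choices of $t_0,t_m$. There are at most $C^m$ ways to choose the offsets and say which sightings are real. Once these data and the other durations are fixed, the weights $w$ sum to at most one over the encounter paths.

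Since $\log T=2^{O(J)}$, we have $\sum_{\tau<t\le T}\chi(t)\le\rho^{-2/5}$. Hence (5) and (6) give

$$\sum_\omega|P_X(\omega)-P_{X'}(\omega)|\le125T^5\Big[2\kappa T^2\sum_{m\le K}m(C\log T)^m+\sum_{m>K}C^m\rho^{-2(m-1)/5}\Big].$$

The first sum in brackets is $2^{O(J^32^J)}\le n$. The second is at most $\rho^{-K/3}\le\kappa$. The whole expression is thus at most $T^9\kappa$.

Over all trials, the total variation distance is at most

$$T(T^9\kappa+e^{-\gamma n})\le n^{-J/100}+Te^{-\gamma n}\le1/n.\qquad∎$$

**Lemma 4.** *For sufficiently large $J$, every $j\le J$ and every chain $H$ of $j$-short hops satisfy*

$$\|G_j(H(A_j)-H(B_j))G_j\|_{\infty\to1}\le\kappa_j:=s_j^{-j/10}.$$

*Proof.* The case $j=0$ is immediate. For the step from $j$ to $j+1$, write $s=s_j$, $S=s_{j+1}$, $G=G_j$, $G'=G_{j+1}$ and $Y=Y_j$. Let $U$ be translation by $s$.

Cut the chain at the hops that are not $j$-short:

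$$H=H_1\,l_1\,H_2\cdots l_{b-1}\,H_b.$$

Each $l_u$ has $G^3$ as a convolution factor. A $j$-short hop has range below $0.52s$, while different level-$j$ blocks are at least $0.8s$ apart. With $\Delta_u=H_u(B_j)-H_u(A_j)$, we therefore have

$$H_u(A_{j+1})=H_u(Y)+\sum_{p\in E}U^p\Delta_uU^{-p}.$$

The same holds for $B_{j+1}$ with $O$ in place of $E$. By induction, $\|G\Delta_uG\|_{\infty\to1}\le\kappa_j$.

Expand $G'(H(A_{j+1})-H(B_{j+1}))G'$ by the number of factors $\Delta$. The terms with no such factor cancel.

**Two or more factors.** There are at most $2(K2^q)^v$ terms with $v\ge2$ factors. Each factor takes one $G$ from either side. Between consecutive factors a further $G$ remains, and $\|G\|_{1\to\infty}\le Cs^{-1/2}$. All other operators are contractions. These terms therefore have total norm at most

$$2\sum_{v\ge2}(K2^q\kappa_j)^v(Cs^{-1/2})^{v-1}\le\kappa_j^2s^{-2/5},\tag{7}$$

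because $K2^q=2^{O(J^2)}$ and $s\ge2^{J^4}$.

**One factor.** Fix its index $u$, and take test functions $f_0,h_0$ bounded by one. The corresponding terms contribute

$$\sum_{p\in E}\Phi(p)-\sum_{p\in O}\Phi(p),\qquad \Phi(p)=\sum_{|i|,|i'|\le s/10}f(i+ps)\,\Delta_u(i,i')\,h(i'+ps).\tag{8}$$

Here $h$ is obtained from $G'h_0$ by applying fewer than $K$ hops, interspersed with multiplications by $Y$. The function $f$ is obtained from $G'f_0$ in the same way, using adjoints.

We claim that $h$ varies slowly in $p$. Let $t_*=\lfloor S/(1000K)\rfloor$. In the product defining $h$, take the leftmost convolution of duration at least $t_*$. One exists, because $G'$ qualifies.

The hops to its left have total range at most $K(2t_*+\rho/2)\le S/100$. The arguments in (8) have absolute value at most $2^qs\le S/100$. Thus the factors to its left involve only $[-S/50,S/50]$, where $Y$ agrees with the periodic set $s\mathbb Z+A_j$.

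At all arguments in (8), it follows that $h=Wg_{t_*}h_1$, where $\|h_1\|_\infty\le1$ and $W$ is a contraction commuting with $U$. By unimodality,

$$\|(U-I)g_{\lfloor t_*/q\rfloor}\|_1\le2s\max g_{\lfloor t_*/q\rfloor}\le\theta:=C\sqrt{Kq}\,s^{-1/(2J)}.$$

Split $g_{t_*}$ into $q$ such factors and a remainder. For $v\le q$, the $v$th differences of $p\mapsto h(i'+ps)$ on $[0,2^q)$ are then at most $\theta^v$ in absolute value. The same holds for $f$.

The entries of $\Delta_u$ have absolute sum at most $|A_j|+|B_j|\le s$. By the product rule, the $q$th differences of $\Phi$ are at most $s(2\theta)^q$ in absolute value.

Prouhet's identity is

$$\sum_{p\in E}y^p-\sum_{p\in O}y^p=\prod_{v<q}(1-y^{2^v})=(1-y)^qQ(y),$$

where $Q$ has nonnegative coefficients summing to $2^{q(q-1)/2}$. Hence (8) has absolute value at most $s(2^q\theta)^q$.

For large $J$, we have $2^q\theta\le s^{-1/(4J)}$. Summing over $u$, the one-factor terms have norm at most $Ks^{1-J}$.

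Finally, $S^{(j+1)/10}\le2^Js^{j/5+3/10}$. Together with (7), this gives

$$s^{-j/5-2/5}+Ks^{1-J}\le S^{-(j+1)/10},$$

which completes the induction. ∎

### 4.3. Proof of Theorem 3

Choose a reference cell of the target from which the whole target is visible, and let $v\in\Omega$ be its position in the instance. By Assumption 1, a look determines whether the sensor is at $v$.

Repeat the following experiment. Reset to a uniformly random cell $w$ of $[-12n,0]\times[-6n,6n]^2$, make $4n$ moves in direction $e_1$, and look. Call the experiment successful if the sensor is at $v$.

If $Z$ is the accumulated drift, success means $w+4ne_1=v-Z$. The required $w$ lies in the box unless $Z_1<v_1-4n$, which has probability at most $e^{-\gamma n}$. Success therefore has probability at least $\gamma n^{-3}$.

Given success, the known vector $w+4ne_1$ has the law of $v-Z$ conditioned on $Z_1\ge v_1-4n$. Its mean is $v+o(1)$, and its coordinates are subgaussian with variance parameter $O(n)$.

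Averaging $O(n\log(1/\delta))$ successes and rounding gives $v$ with probability $1-\delta/4$. With probability $1-\delta/4$, that many successes occur within $O(n^4\log(1/\delta))$ experiments, each of $O(n)$ moves. ∎

## 5. Discussion

Theorem 1 supports the multiscale remedy suggested in [3], in the case of small slip. The scene need not supply distinctive landmarks. At each scale, an aperiodic window serves as a landmark, and a periodic stretch can be crossed by odometry and measured afterwards. The loss of accuracy caused by fusing misregistered views can then be removed entirely.

Theorem 2 shows that no remedy works at polynomial cost for all targets under 3D drift. The obstacle is a lack of information, so faster planning and better recognition do not remove it. Theorems 1 and 3 identify two changes that do: eliminating lateral error while keeping the slip small, or making the target recognizable from a single view.

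The results are asymptotic. Our $\varepsilon_0$ is very small, while $F_0$, the logarithmic exponents, and the smallest $n$ in Theorem 2 are very large. The model has no rotations or occlusion, and errors arise only during moves. We do not know whether Theorem 1 needs a noise threshold, or whether its exponent is optimal for $d=3$. Drift in two dimensions also remains open. There, the area a sensor can search and the area over which it drifts both grow linearly with time, and neither of our arguments applies.

## 6. Conclusions

Under slip with known mean and exponential tails, an active sensor recovers every scene at polynomial cost, provided that slips are sufficiently rare or its field of view is a sufficiently large constant. For the low-noise deletion channel, this separates a sensor that can turn back from a one-way sensor by a superpolynomial factor. Under three-dimensional drift with a fixed field of view, single-view targets remain tractable, while some extended targets require $n^{\Omega(\log\log n)}$ actions from every policy.
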